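\documentclass[10pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\nltt}{n_{\mathrm{LTT}}}
\newcommand{\Bf}{A^{\mathrm{Bf}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Test then Draw:\\The Sample Complexity of Distribution-Free Risk Control}
\author{Claude}
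\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learn then Test calibrates a predictive model by running a multiple test over $N$ candidate settings. Its authors asked when optimal procedures exist, what they are, and when they are graphical tests. We answer these questions, up to logarithmic factors in $N$, for an arbitrary bounded loss at a fixed confidence level.
At every distribution, the number of calibration points needed to return a risk-controlling candidate is the minimum of an explicit energy over weightings of the candidates. The formula is accurate to a factor $\sqrt{\log N}$, and this factor is sharp.
Multiple testing attains only the minimum of the same energy over point masses, whatever p-values and graph are used.
The gap can be quadratic, and no more: when risks lie $\Delta$ below the target, multiple testing can need about $1/\Delta^2$ points where a tuning-free procedure needs $1/\Delta$.
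Finally, a family of candidates admits a procedure that is nearly optimal at all distributions if and only if the Bonferroni correction is such a procedure.
\end{abstract}

\section{Introduction}

Before a predictive model is deployed, its thresholds and other settings must be chosen so that some error rate is acceptably small. Distribution-free calibration makes this choice with a finite-sample guarantee, and pays for the guarantee in labeled data. We ask how much labeled data is really required.

The standard method is \emph{Learn then Test} (LTT), due to Angelopoulos, Bates, Cand\`es, Jordan and Lei~\cite{ltt}. It tests, for each candidate setting, the null hypothesis that its risk is too high. The p-values are combined by an algorithm controlling the family-wise error rate (FWER), most generally by sequential graphical testing (SGT)~\cite{bretz}. The authors of~\cite{ltt} point out that the user ultimately needs only one setting. They close by asking when optimal procedures exist, what they would be, and when they are SGTs.

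We show that needing only one setting changes the problem. It is possible to return a candidate whose risk is controlled when the data cannot establish this for any particular candidate. Our procedure, \emph{\textbf{Test then Draw}}, first \textbf{tests} a single statement about a weighted collection of candidates, and then \textbf{draws} one member of the collection at random. The best weights solve a convex quadratic program, and no valid procedure of any kind does substantially better. LTT corresponds to putting all the weight on one candidate.

As an example, take $N\approx\Delta^{-2}$ classifiers with uncorrelated errors and error rate $\alpha-\Delta$, and ask for one whose error rate is at most $\alpha$. Every version of LTT needs order $\Delta^{-2}/\log N$ points, even if an oracle supplies the graph. Test then Draw needs order $\Delta^{-1}$ points. It need not be told $\Delta$, and it remains valid if the errors turn out to be correlated or the error rates unequal. In contrast, for strongly correlated candidates or monotone losses, the same theory shows that LTT is nearly optimal among all procedures.

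\subsection{Formalizing the question}

The calibration points $Z_1,\dots,Z_n$ are i.i.d.\ in a space $\cZ$ of feature--response pairs. There are $N$ candidate predictors, and $L_j(z)\in[0,1]$ is the loss of the $j$th on the point $z$. Its risk under a distribution $Q$ is $R_j(Q)=\E_Q L_j(Z)$. Fix a risk tolerance $\alpha\in(0,1)$ and an error level $\delta\in(0,1/10]$. We call candidate $j$ \emph{unsafe} under $Q$ if $R_j(Q)>\alpha$.

\begin{definition}[Valid procedures and sample complexity]\label{def:valid}
A \emph{procedure} is a possibly randomized map $A:\cZ^n\to\{0,1,\dots,N\}$, where $0$ means abstention. It is \emph{valid} if
\[
\P_Q\big(A\neq0,\ R_A(Q)>\alpha\big)\le\delta\quad\text{for every distribution $Q$ on $\cZ$}.
\]
It \emph{succeeds} at $P$ if $\P_P(A\ne0)\ge 0.9$. We write $n^*(P)$ for the smallest $n\geq1$ at which some valid procedure succeeds at $P$.
\end{definition}

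Validity is the $(\alpha,\delta)$ guarantee of~\cite{ltt}. Any randomization takes place once, during calibration, and the deployed predictor is one of the original candidates. The procedure in the definition of $n^*(P)$ may be designed with $P$ in mind, as a graph may be in LTT, but it must be valid everywhere. Thus $n^*$ is the envelope against which all procedures can be measured.

We make one standing assumption, which says that abstention is sometimes necessary:
\begin{equation}\label{eq:assumption}
\text{there are $\zeta>0$ and a distribution $P_*$ with $R_j(P_*)\ge\alpha+\zeta$ for all $j$.}
\end{equation}
It holds with $\zeta=1-\alpha$ if some conceivable data point gives every candidate loss one, and it is used only for lower bounds. Throughout, $\ell=\log(N+1)$, and $c,C$ are positive constants depending only on $\alpha,\delta,\zeta$.

A user often cares which candidate is returned. To find the cost of obtaining one of at least a given utility, delete the other candidates and apply our results to those that remain.

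\subsection{Related work}

LTT extends risk-controlling prediction sets~\cite{rcps} to non-monotone risks. Later work learns the testing order~\cite{pareto} or collects data sequentially~\cite{altt}; see~\cite{survey} for a survey. For the different goal of controlling risk in expectation, recent papers treat non-monotone losses~\cite{nonmono,aldirawi} and admissibility~\cite{bairamdas}. We know of no earlier characterization of $n^*(P)$.

Finding one safe candidate is a pure exploration problem with several correct answers. In the bandit model, Degenne and Koolen~\cite{degenne} show that as $\delta\to0$ the complexity of such a problem is that of its easiest answer. Our results show that, when all losses are observed and $\delta$ is fixed, this principle can fail by a polynomial factor. Our instance-by-instance benchmark is in the spirit of~\cite{valiant}.

It is well known that aggregate statements can be cheaper than individual ones. Examples include signal detection~\cite{ingster}, counting non-null effects~\cite{brennan}, and auditing selective predictors~\cite{cieslak}. The test in our procedure is a split-sample quadratic statistic, as used in~\cite{robins,kimramdas}. The observation that a random draw from a mostly correct set inherits a guarantee appears in the work of Blanchard and Fleuret~\cite{occam}. Average correlations similar to our energy govern statistical query complexity~\cite{feldman}. Our lower bound uses the Fisher information of quantized data~\cite{barnes}, norms of the information matrix of a channel~\cite{acharya}, the supersample construction of~\cite{steinke}, and the entropic proof of Chang's inequality~\cite{chang}.

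\section{Optimal Risk Control}

This section presents the procedure and our main result, and then compares them with multiple testing.

\subsection{Overview of the Test then Draw procedure}

The inputs are a probability vector $\mu$ on the candidates and, for each $j$ in its support, a guess $d_j>0$ of how far its risk lies below $\alpha$.
\begin{enumerate}
\item Form the discrepancy $D(Q)=\sum_j\mu_j\big(R_j(Q)-\alpha+d_j\big)^2/d_j^2$. An unsafe candidate contributes more than $\mu_j$, so the total weight of the unsafe candidates is at most $D(Q)$.
\item Test the single null hypothesis $D(Q)>\delta$ at level $\delta$, as described in Section~\ref{sec:test}.
\item If it is rejected, return a candidate drawn from $\mu$. Otherwise abstain.
\end{enumerate}
The cost of the second step is given by the following quantity. For a distribution $P$, let $\Delta_j=\alpha-R_j(P)$ be the \emph{margin} of candidate $j$, let $\Sigma_{jk}=\operatorname{Cov}_P(L_j,L_k)$, and let $J=\{j:\Delta_j>0\}$. We evaluate procedures only at distributions with $J\neq\emptyset$; no valid procedure succeeds at the others (Lemma~\ref{lem:slack}).

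\begin{definition}[Energy]
The \emph{energy} of a probability vector $\mu$ on $J$ is
\[
\En(\mu;P)=\Bigg(\sum_{j,k\in J}\mu_j\mu_k\,\frac{\Sigma_{jk}^2}{\Delta_j^2\Delta_k^2}+\sum_{j\in J}\frac{\mu_j}{\Delta_j^2}\Bigg)^{1/2}.
\]
We write $\En(P)$ for its minimum over all $\mu$, and $\Sn(P)$ for its minimum over point masses.
\end{definition}

The squared energy is convex in $\mu$, by the Schur product theorem. Up to a factor $\sqrt2$, $\Sn(P)$ equals $\min_{j\in J}(\Sigma_{jj}/\Delta_j^2+1/\Delta_j)$, the familiar cost of testing the easiest single candidate. Our main result is that the true cost of risk control is $\En(P)$.

\begin{theorem}[The sample complexity of risk control]\label{thm:main}
For every family of candidates satisfying~\eqref{eq:assumption} and every $P$,
\[
\frac{c\,\En(P)}{\sqrt{\log(N+1)}}\ \le\ n^*(P)\ \le\ C\,\En(P).
\]
The upper bound is achieved by Test then Draw, with $d_j=\Delta_j$ and $\mu$ minimizing the energy. One may take $c=c_0\zeta$ and $C=C_0\delta^{-1}\log^{3/2}(1/\delta)$ with $c_0,C_0$ absolute.
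\end{theorem}

Proofs are collected in Appendix~\ref{app:proofs}. Both ends of the range occur, as Section~\ref{sec:cells} shows.

The lower bound comes from the optimality conditions of the quadratic program. They say that every candidate has a large average squared covariance with the optimally weighted ones. We use those weights to build a random perturbation of $P$ that makes \emph{each} candidate unsafe with probability about $0.4$. With too few samples, a procedure can neither notice the perturbation nor steer its choice away from it.

\subsection{Testing the discrepancy}\label{sec:test}

We estimate $D(Q)$ without bias by multiplying empirical risks from two independent batches. The difficulty is that the variance of this estimate can be small at $P$ and very large at another distribution, where the candidates are highly correlated. Algorithm~\ref{alg:ttd} therefore asks for several estimates that are all small in \emph{absolute value}. This is unlikely if either the mean or the variance is large.

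\begin{algorithm}[H]
\caption{Test then Draw}\label{alg:ttd}
\begin{algorithmic}[1]
\State \textbf{Input:} weights $\mu$, guessed margins $d_j>0$, data $Z_1,\dots,Z_n$
\State $r\gets\lceil256\log(1/\delta)\rceil$, \quad $m\gets\lfloor n/(2r)\rfloor$, \quad $b\gets(\sum_j\mu_j/d_j^2)^{1/2}$
\If{$m<b/\sqrt\delta$} abstain \EndIf
\State Compute the empirical risks $\Rhat_j^{(1)},\dots,\Rhat_j^{(2r)}$ on $2r$ disjoint batches of size $m$
\State $W_t\gets\sum_j\mu_j\big(\Rhat_j^{(2t-1)}-\alpha+d_j\big)\big(\Rhat_j^{(2t)}-\alpha+d_j\big)/d_j^2$ \ for $t=1,\dots,r$
\If{$\max_t|W_t|>\delta/2$} abstain \EndIf
\State \textbf{Return:} a candidate drawn from $\mu$, independently of the data
\end{algorithmic}
\end{algorithm}

\begin{prop}[Validity and power]\label{prop:ttd}
Algorithm~\ref{alg:ttd} is valid for every $n$ and all inputs $\mu,d$. If $m\ge b/\sqrt\delta$, it abstains under $P$ with probability at most
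\[
\frac{4r}{\delta^2}\Bigg[\sum_j\mu_j\Big(1-\frac{\Delta_j}{d_j}\Big)^2+\frac1m\Big(\sum_{j,k}\mu_j\mu_k\frac{\Sigma_{jk}^2}{d_j^2d_k^2}\Big)^{1/2}\Bigg]^2.
\]
\end{prop}

As with the graph in SGT, a poor choice of inputs costs power but never validity.

\subsection{The limits of multiple testing}

We give LTT as much freedom as its definition in~\cite{ltt} permits.

\begin{definition}[LTT procedures]
An \emph{LTT procedure} computes p-values $p_1,\dots,p_N$, which may be any functions of the whole sample satisfying $\P_Q(p_j\le u)\le u$ for all $u\in[0,1]$ whenever $R_j(Q)>\alpha$. It passes them to an algorithm that controls the FWER at level $\delta$ under arbitrary dependence. It returns a rejected candidate, or abstains if there is none. We write $\nltt(P)$ for the smallest $n$ at which some LTT procedure succeeds at $P$.
\end{definition}

For a sequence $A=(A_n)_{n\ge1}$ of valid procedures, let $n_A(P)$ be the smallest $n_0$ such that $A_n$ succeeds at $P$ for all $n\ge n_0$. Let $\Bf$ be LTT with the Bonferroni correction and empirical Bernstein p-values.

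\begin{theorem}[The sample complexity of LTT]\label{thm:ltt}
For every $P$,
\[
c\,\Sn(P)/\ell\ \le\ \nltt(P)\ \le\ C\,\Sn(P),\qquad\text{and}\qquad n_{\Bf}(P)\le C\ell\,\Sn(P).
\]
The upper bound on $\nltt$ is achieved by a fixed sequence test. The lower bound holds even if the p-value functions and the algorithm are learned from an additional independent sample of any size.
\end{theorem}

Up to logarithms, then, some SGT is optimal at $P$ exactly when a point mass nearly minimizes the energy. The possible gap is limited as follows, and Section~\ref{sec:ensemble} shows that both limits are reached.

\begin{cor}[Size of the gap]\label{cor:gap}
For every $P$, we have $\nltt(P)\le C\,n^*(P)^2$ and $\Sn(P)\le\sqrt N\,\En(P)$. Moreover, if $\delta\le1/(4N)$, then $n^*(P)\ge10^{-5}\zeta\,\Sn(P)/\ell$.
\end{cor}

The last statement explains why the gap is not seen in analyses that let $\delta\to0$ with the candidates fixed.

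\subsection{Learning the inputs}

The gain does not always require knowledge of $P$. Write $\bar\Delta=N^{-1}\sum_j\Delta_j$ and $\bar\Sigma=(N^{-2}\sum_{j,k}\Sigma_{jk}^2)^{1/2}$, with sums over all candidates. Call $P$ \emph{$\gamma$-homogeneous} if $\bar\Delta>0$ and $N^{-1}\sum_j(\Delta_j-\bar\Delta)^2\le\gamma^2\bar\Delta^2$.

Consider the following tuning-free procedure $A^\circ$. Run $\Bf$ at level $\delta/2$. If it abstains, compute $d=\alpha-N^{-1}\sum_j\Rhat_j$ on the first $\lfloor n/2\rfloor$ points. If $d>0$, run Algorithm~\ref{alg:ttd} at level $\delta/2$ on the remaining points, with uniform weights and $d_j=d$. Otherwise abstain.

\begin{theorem}[A tuning-free improvement]\label{thm:adaptive}
The procedure $A^\circ$ is valid, and $n_{A^\circ}(P)\le C\ell\,\Sn(P)$ for every $P$. There is $\gamma>0$, depending only on $\delta$, such that every $\gamma$-homogeneous $P$ has
\[
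n_{A^\circ}(P)\le C\big(\bar\Sigma/\bar\Delta^2+1/\bar\Delta\big).
\]
In particular, $n_{A^\circ}(P)\le C\,\En(P)$ whenever the losses $L_1,\dots,L_N$ are exchangeable under $P$.
\end{theorem}

\subsection{When do optimal procedures exist?}

Lastly, we ask for one procedure that comes close to $n^*(P)$ at every $P$. For a fixed family of candidates, define the \emph{competitive ratio} of a sequence of valid procedures, and the \emph{gap} of the family, by
\[
\CR(A)=\sup_P\frac{n_A(P)}{n^*(P)},\qquad G=\sup_P\frac{\Sn(P)}{\En(P)}\in[1,\sqrt N].
\]

\begin{theorem}[Bonferroni has a nearly optimal competitive ratio]\label{thm:exist}
For every family of candidates satisfying~\eqref{eq:assumption},
\[
c\,G/\ell\ \le\ \inf_A\CR(A)\ \le\ \CR(\Bf)\ \le\ C\,G\,\ell^{3/2}.
\]
\end{theorem}

Thus three statements are equivalent: some procedure is optimal everywhere up to a polylogarithmic factor in $N$; the Bonferroni correction is; and $G$ is polylogarithmic in $N$. When $G$ is large, LTT is far from optimal at some distributions, and every other procedure is similarly far from optimal somewhere.

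\section{Examples}

We now evaluate the energy in three settings.

\subsection{Weakly Correlated Classifiers}\label{sec:ensemble}

Let $\cZ=\{0,1\}^N$ record which classifiers err, so that $L_j(z)=z_j$. Suppose that under $P$ each has error rate $\alpha-\Delta$, with $0<\Delta\le\alpha/2$, and each pair of errors has correlation $\rho\in[0,1]$. By convexity and symmetry, uniform weights are optimal. Up to constants depending on $\alpha$,
\[
\En(P)\asymp\frac{\rho+N^{-1/2}}{\Delta^2}+\frac1\Delta,\qquad \Sn(P)\asymp\frac1{\Delta^2}.
\]
Take $\rho=0$ and $N=\lceil\Delta^{-2}\rceil$. Theorems~\ref{thm:ltt} and~\ref{thm:adaptive} give
\[
n_{A^\circ}(P)\le\frac C\Delta,\qquad \nltt(P)\ge\frac{c}{\Delta^2\log(1/\Delta)}.
\]
This is the quadratic gap, up to a logarithm. It also shows that $G\asymp\sqrt N$ when nothing is known about the structure of the candidates.

\subsection{Correlated Candidates and Monotone Losses}

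Candidates obtained by thresholding one model tend to fail on the same inputs. In that case little is gained by pooling them.

\begin{prop}[When testing suffices]\label{prop:correlated}
\textup{(a)} If $\rho>0$ and $|\Sigma_{jk}|\ge\rho\sqrt{\Sigma_{jj}\Sigma_{kk}}$ for all $j,k\in J$, then $\Sn(P)\le\sqrt2\,\En(P)/\rho$.
\textup{(b)} If $L_1\le L_2\le\dots\le L_N$ pointwise, then $G\le17$.
\end{prop}

In these settings, with $\rho$ fixed, the best fixed sequence test is within a factor $O(\sqrt\ell)$ of every valid procedure, including those that use no p-values.

\subsection{Classification on Finitely Many Cells}\label{sec:cells}

The upper bound of Theorem~\ref{thm:main} is tight when all candidates coincide, since the problem then reduces to $N=1$. To see that the lower bound is also tight, let $\cZ=(\{1,\dots,k\}\times\{\pm1\})\cup\{z_*\}$ and take all $N=2^k$ classifiers $\lambda\in\{\pm1\}^k$. With $a=\min(\alpha,1-\alpha)/2$ and $0<\Delta\le a$, use the rescaled misclassification loss
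\[
L_\lambda(x,y)=\alpha-\Delta-a\,y\lambda_x,\qquad L_\lambda(z_*)=1.
\]

\begin{prop}[The factor $\sqrt{\log N}$ is needed]\label{prop:cells}
Let $P$ be uniform on $\{1,\dots,k\}\times\{\pm1\}$. For every $k$ and all sufficiently small $\Delta$, we have $n^*(P)\le C\,\En(P)/\sqrt\ell$.
\end{prop}

The extra saving comes from choosing the classifier by majority vote in each cell, rather than at random.

\section{Discussion}

Our results separate two reasons for using multiple testing in calibration. When the safe candidates are strongly correlated, it is nearly as efficient as any valid method can be. For an arbitrary family, it is nearly the best at keeping up with the optimum across all distributions. Nevertheless, at particular distributions it can need the square of the necessary sample size, and one procedure can collect that gain while keeping the Bonferroni guarantee elsewhere.

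The results have limits. The constants in Algorithm~\ref{alg:ttd} are large, and we make no claim that it improves on LTT at typical sample sizes. Its guarantee covers one draw, so the user may not redraw until an attractive candidate appears. We treat a single bounded risk, and have not determined the sharp dependence on $\delta$. Finally, since our comparisons allow logarithmic factors in $N$, they do not settle the choice of graph. A version of the energy that is sharp in $\delta$, and one for many simultaneous risks, would be natural next steps.

\appendix
\section{Proofs}\label{app:proofs}

We write $Qf=\int f\,dQ$, and use $|\cdot|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. Recall that $0\preceq B\preceq B'$ implies $\|B\|_F\le\|B'\|_F$. For the distribution $P$ under study, put
\[
\bar L_j=L_j-R_j(P),\quad \sigma_j^2=\Sigma_{jj},\qquad\text{and for $j,k\in J$,}\quad f_j=\frac{\bar L_j}{\Delta_j},\quad K_{jk}=P[f_jf_k]=\frac{\Sigma_{jk}}{\Delta_j\Delta_k}.
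\]
A candidate $j\in J$ is unsafe under $Q$ exactly when $Qf_j>1$. Also $1\le\En(P)\le\Sn(P)\le K_{jj}+1/\Delta_j$ for all $j\in J$. The inequalities of Hoeffding, Bernstein and Pinsker, and the Gaussian Poincar\'e inequality $\Var F(g)\le\E|\nabla F(g)|^2$, can be found in~\cite{blm}.

\subsection{The procedure}

\begin{proof}[Proof of Proposition~\ref{prop:ttd}]
Assume $m\ge b/\sqrt\delta$, since otherwise the algorithm abstains. Let the data have law $Q$, and define
\[
\varphi(z)=\big(\sqrt{\mu_j}\,(L_j(z)-\alpha+d_j)/d_j\big)_j,\qquad \theta=Q\varphi,\qquad Y=\varphi(Z)-\theta .
\]
Then $|Y|\le b$ and $|\theta|^2=D(Q)$. The $W_t$ are independent copies of $W=\langle U,V\rangle$, where $U,V$ are independent averages of $m$ copies of $\varphi(Z)$. Put
\[
M=\E UU^\top=\theta\theta^\top+m^{-1}\E YY^\top,\qquad w=\|M\|_F,\qquad \beta=b^2/m^2\le\delta .
\]
We have $\E W^2=w^2$ and $|\theta|^2\le w\le|\theta|^2+m^{-1}\|\E YY^\top\|_F$. Markov's inequality and a union bound show that the probability of abstaining is at most $4rw^2/\delta^2$. With $Q=P$, this is the power claim.

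For validity we bound $\E W^4$. For a fixed matrix $B$, write $BU=a+X$ with $a=B\theta$. Expanding, and using $4\langle a,X\rangle|X|^2\le2|a|^2|X|^2+2|X|^4$, gives
\[
\E|a+X|^4\le|a|^4+8|a|^2\E|X|^2+3\E|X|^4,\qquad \E|X|^4\le3(\E|X|^2)^2+m^{-3}\E|BY|^4 .
\]
Therefore
\begin{equation}\label{eq:fourth}
\E|BU|^4\le9(\E|BU|^2)^2+3m^{-3}\E|BY|^4 .
\end{equation}
Let $Y,Y'$ be i.i.d.\ and independent of $V$. Apply~\eqref{eq:fourth} to $U$ with $B=V^\top$, and then to $V$ with $B=M^{1/2}$ and with $B=Y^\top$:
\begin{align*}
\E W^4&\le9\,\E(V^\top MV)^2+3m^{-3}\E\langle Y,V\rangle^4\\
&\le81w^4+54m^{-3}\E(Y^\top MY)^2+9m^{-6}\E\langle Y,Y'\rangle^4 .
\end{align*}
Since $\E YY^\top\preceq mM$, we have $\E\, Y^\top MY\le mw^2$ and $\E\langle Y,Y'\rangle^2\le m^2w^2$. Also $Y^\top MY\le b^2w$ and $|\langle Y,Y'\rangle|\le b^2$. Hence
\[
\E W^4\le81w^4+54\beta w^3+9\beta^2w^2 .
\]
If $D(Q)\le\delta$, the draw from $\mu$ is unsafe with probability at most $\delta$. If $D(Q)>\delta$, then $w>\delta\ge\beta$, so $\E W^4\le144w^4$. The Paley--Zygmund inequality then gives
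\[
\P(|W|>\delta/2)\ge\P(W^2>w^2/4)\ge\frac{(3/4)^2}{144}=\frac1{256}.
\]
In this case a candidate is returned with probability at most $(1-1/256)^r\le\delta$.
\end{proof}

\subsection{The main lower bound}

The first lemma says that a valid procedure must also avoid candidates that are only barely safe. Given the sample size $n$, set
\[
\tau=\frac{\zeta}{100n},\qquad Q^+=\Big(1-\frac1{100n}\Big)Q+\frac1{100n}P_* .
\]

\begin{lemma}\label{lem:slack}
For every $Q$, we have $(Q^+)^n\ge0.99\,Q^n$ as measures, and $R_j(Q)>\alpha-\tau$ implies $R_j(Q^+)>\alpha$. Consequently every valid procedure satisfies
\[
\P_Q\big(A\ne0,\ R_A(Q)>\alpha-\tau\big)\le0.102 .
\]
\end{lemma}
\begin{proof}
Let $t=1/(100n)$, so that $(1-t)^n\ge0.99$ and $\tau=t\zeta$. If $R_j(Q)>\alpha-\tau$, then $R_j(Q^+)>(1-t)(\alpha-\tau)+t(\alpha+\zeta)\ge\alpha$. Validity at $Q^+$ bounds the displayed probability by $\delta/0.99$.
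\end{proof}

The second lemma limits how much an output with $N+1$ values can reveal about a sum of vectors.

\begin{lemma}\label{lem:info}
Let $Z_1,\dots,Z_n$ be i.i.d., and let $s$ be a vector-valued function with $\E s(Z)=0$, $|s|\le B$ and covariance matrix $\Xi$. For every procedure $A$,
\[
\E\,\Big|\E\Big[\sum_i s(Z_i)\,\Big|\,A\Big]\Big|^2\le8B^2\ell+2\sqrt{2\ell}\;n\|\Xi\|_F .
\]
\end{lemma}
\begin{proof}
Take $2n$ i.i.d.\ points $\tilde Z=(Z_i^+,Z_i^-)_{i\le n}$ and independent uniform signs $\varepsilon_i$, and realize the sample as $Z_i=Z_i^{\varepsilon_i}$. The unused points are independent of $A$. With $y_i=s(Z_i^+)-s(Z_i^-)$, it follows that $\E[\sum_is(Z_i)\mid A]=\E[\sum_i\varepsilon_iy_i\mid A]$. Let
\[
u=\E[\varepsilon\mid A,\tilde Z],\qquad \Gamma=\E[uu^\top\mid\tilde Z].
\]
By Jensen's inequality, the quantity to be bounded is at most
\[
\E\Big|\sum_iu_iy_i\Big|^2=\E\sum_{i,i'}\Gamma_{ii'}\langle y_i,y_{i'}\rangle .
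\]
Fix $\tilde Z$. Jensen's inequality gives $0\preceq\Gamma\preceq I$. Writing $\mathrm I$ for mutual information, Pinsker's inequality and the independence of the signs give
\[
\tr\Gamma\le2\sum_i\mathrm I(\varepsilon_i;A)\le2\,\mathrm I(\varepsilon;A)\le2\ell .
\]
Hence also $\|\Gamma\|_F^2\le\tr\Gamma\le2\ell$. The terms with $i=i'$ contribute at most $4B^2\cdot2\ell$. By Cauchy--Schwarz, the others contribute at most $\sqrt{2\ell}\,(\E\sum_{i\ne i'}\langle y_i,y_{i'}\rangle^2)^{1/2}$. Finally, $\E\langle y_i,y_{i'}\rangle^2=4\|\Xi\|_F^2$ for $i\neq i'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, take the minimizing $\mu$, $d_j=\Delta_j$, and $n=2r\lceil\sqrt{40r}\,\En(P)/\delta\rceil$. Then $b\le\En(P)$, so $m\ge b/\sqrt\delta$, and Proposition~\ref{prop:ttd} bounds the probability of abstaining by $0.1$.

For the lower bound, let $A$ be valid and succeed at $P$ with $n$ points. Let $J_\tau=\{j:\Delta_j\ge\tau\}$. By Lemma~\ref{lem:slack},
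\begin{equation}\label{eq:inJ}
\P_P(A\in J_\tau)\ge0.79 .
\end{equation}
Let $\mu$ minimize $\sum_{j,k}\mu_j\mu_kK_{jk}^2$ over probability vectors on $J_\tau$, and call the minimum $\kappa^2$, with $\kappa\ge0$. Then $\En(P)\le\kappa+1/\tau$. Put $\epsilon=\eta/\sqrt\ell$, where $\eta$ is a small absolute constant. It suffices to prove $\kappa<15/(\tau\epsilon)$, so suppose that
\begin{equation}\label{eq:contra}
\kappa\ge15/(\tau\epsilon).
\end{equation}
We derive a contradiction in five steps. Below, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero as $\eta\to0$, uniformly in all other quantities.

\medskip\noindent\textbf{Step 1: a random perturbation of $P$.}
Minimality of $\mu$ gives, for all $j\in J_\tau$,
\begin{equation}\label{eq:kkt}
\sum_k\mu_kK_{jk}^2\ge\kappa^2,\qquad K_{jj}\ge\kappa .
\end{equation}
The first inequality is the first-order condition, and the second compares $\mu$ with a point mass. For $k\in J_\tau$, let $\nu_k=\mu_k+\kappa/(NK_{kk})$. Then $\sum_k\nu_k\le2$. The matrix $(K_{jk}^2)$ is positive semidefinite, so the triangle inequality for its seminorm gives $(\sum_{j,k}\nu_j\nu_kK_{jk}^2)^{1/2}\le2\kappa$. Define
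\[
\phi(z)=\frac{10}\kappa\big(\sqrt{\nu_k}\,f_k(z)\big)_{k\in J_\tau},\qquad H=P[\phi\phi^\top].
\]
Since $|f_k|\le1/\tau$ and $1/\tau\ge100n$, assumption~\eqref{eq:contra} yields
\begin{equation}\label{eq:phi}
|\phi|\le\epsilon,\qquad \|H\|_F\le200/\kappa\le\epsilon/n,\qquad \tr H\le\sqrt N\,\|H\|_F .
\end{equation}
Fix a smooth odd function $\psi$ with $\psi(x)=x$ for $|x|\le1/8$, $|\psi|\le1/4$, $0\le\psi'\le1$, and $\psi'$ compactly supported. For $g\in\mathbb R^{J_\tau}$, set
\[
h_g=\langle g,\phi\rangle,\qquad q_g=1+\psi(h_g)-P\psi(h_g)\in[\tfrac12,\tfrac32],\qquad dQ_g=q_g\,dP .
\]
Thus $Q_0=P$. The score is $s_g=\nabla_g\log q_g=\big(\psi'(h_g)\phi-P[\psi'(h_g)\phi]\big)/q_g$. It has mean zero under $Q_g$, and it and its covariance $\Xi_g$ satisfy
\begin{equation}\label{eq:score}
|s_g|\le4\epsilon,\qquad \Xi_g\preceq2H,\qquad n\|\Xi_g\|_F\le2\epsilon .
\end{equation}
We will take $g$ standard Gaussian. To control the effect of the truncation $\psi$, let $\xi\sim\mathcal N(0,1)$ and
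\[
\omega=\E\big[(1+\xi^2)\ind{|\xi|>1/(8\epsilon)}\big]=O\big(e^{-1/(256\epsilon^2)}\big)=O\big((N+1)^{-1/(256\eta^2)}\big).
\]
In particular, $N^{3/2}\omega=o(1)$.

\medskip\noindent\textbf{Step 2: every candidate is often unsafe.}
For $j\in J_\tau$, since $Pf_j=0$,
\[
Q_gf_j=\langle g,v_j\rangle-e_j(g),\qquad v_j=P[f_j\phi],\qquad e_j(g)=P\big[f_j\,(h_g-\psi(h_g))\big].
\]
By~\eqref{eq:kkt} and the definition of $\nu$,
\[
|v_j|^2=\frac{100}{\kappa^2}\sum_k\nu_kK_{jk}^2\ge100\max\Big\{1,\frac{K_{jj}}{N\kappa}\Big\}.
\]
For each $z$, the variable $h_g(z)$ has the law of $|\phi(z)|\xi$, and $|x-\psi(x)|\le|x|\ind{|x|>1/8}$. So Cauchy--Schwarz and~\eqref{eq:phi} give
\[
\E\, e_j(g)^2\le K_{jj}\,\omega\tr H\le2N^{3/2}\omega\,|v_j|^2 .
\]
If $\langle g,v_j\rangle>0.2|v_j|$ and $|e_j(g)|\le0.1|v_j|$, then $Q_gf_j>1$. Since $\P(\xi>0.2)>0.42$, Markov's inequality yields
\begin{equation}\label{eq:unsafe}
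\min_{j\in J_\tau}\P\big(R_j(Q_g)>\alpha\big)\ge0.42-o(1).
\end{equation}

\medskip\noindent\textbf{Step 3: the procedure does not notice the perturbation.}
Let $\pi_j(g)=\P_{Q_g}(A=j)$ and $\pi=\sum_{j\in J_\tau}\pi_j$. These functions are smooth with bounded derivatives. Writing $\Lap$ for the Laplacian in $g$, the heat equation gives
\[
\E\,\pi(g)-\pi(0)=\frac12\int_0^1\E\,(\Lap\pi)(\sqrt t\,g)\,dt .
\]
Differentiating the product density twice,
\[
\Lap\pi(g)=\E_{Q_g}\Bigg[\ind{A\in J_\tau}\Bigg(\sum_{i\ne i'}\langle s_g(Z_i),s_g(Z_{i'})\rangle+\sum_i\frac{\Lap q_g(Z_i)}{q_g(Z_i)}\Bigg)\Bigg].
\]
The first sum has second moment $2n(n-1)\|\Xi_g\|_F^2\le8\epsilon^2$. The second has independent centered terms, so its second moment is at most $2nP[\psi''(h_g)^2|\phi|^4]$. The function $\psi''$ is bounded and vanishes on $[-1/8,1/8]$. When evaluated at $\sqrt t\,g$ and averaged over $g$, this last bound is therefore $O(n\epsilon^2\omega\tr H)=O(\epsilon^3\sqrt N\omega)=o(1)$. By Cauchy--Schwarz and~\eqref{eq:inJ},
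\begin{equation}\label{eq:notice}
\E\,\pi(g)\ge0.79-o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: the output is nearly independent of the perturbation.}
Each $\pi_j$ is either positive everywhere or identically zero; we omit the latter indices. Since $\nabla\pi_j(g)=\E_{Q_g}[\ind{A=j}\sum_is_g(Z_i)]$, Lemma~\ref{lem:info} and~\eqref{eq:score} give, for every $g$,
\[
\sum_{j=0}^N\frac{|\nabla\pi_j(g)|^2}{\pi_j(g)}\le128\epsilon^2\ell+4\epsilon\sqrt{2\ell}=128\eta^2+4\sqrt2\,\eta .
\]
The Gaussian Poincar\'e inequality then gives $\sum_j\Var\sqrt{\pi_j(g)}=o(1)$. For an independent copy $g'$ of $g$, Cauchy--Schwarz yields
\begin{equation}\label{eq:indep}
\E\sum_j|\pi_j(g)-\pi_j(g')|\le2\Big(\E\sum_j\big(\sqrt{\pi_j(g)}-\sqrt{\pi_j(g')}\big)^2\Big)^{1/2}=o(1).
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
Average the validity guarantee over $Q_g$, and apply~\eqref{eq:indep}, \eqref{eq:unsafe} and~\eqref{eq:notice}:
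\begin{align*}
\delta&\ge\E\sum_{j\in J_\tau}\pi_j(g)\,\ind{R_j(Q_g)>\alpha}\\
&\ge\sum_{j\in J_\tau}\E\,\pi_j(g')\;\P\big(R_j(Q_g)>\alpha\big)-o(1)\ \ge\ 0.79\cdot0.42-o(1).
\end{align*}
For small enough $\eta$, this contradicts $\delta\le0.1$.
\end{proof}

\subsection{Multiple testing}

\begin{lemma}\label{lem:nulls}
Suppose $n\le10^{-5}\zeta\,\Sn(P)/\ell$. There are an event $\Omega\subseteq\cZ^n$ with $P^n(\Omega)\ge63/64$ and distributions $Q_1,\dots,Q_N$ such that, for every $j$,
\[
R_j(Q_j)>\alpha\qquad\text{and}\qquad P^n(\,\cdot\cap\Omega)\le3\,Q_j^n(\cdot).
\]
\end{lemma}
\begin{proof}
With $\eta=10^{-3}$, the hypothesis reads $1/\tau\le\eta\,\Sn(P)/\ell$. If $\Delta_j<\tau$, put $h_j=0$. Otherwise $1/\Delta_j\le\Sn(P)/2$, so $K_{jj}\ge\Sn(P)/2$, and we put $h_j=f_j/K_{jj}$. In both cases
\[
Ph_j=0,\qquad |h_j|\le2\eta/\ell,\qquad nPh_j^2\le2\eta/\ell .
\]
Let $dP_j=(1+h_j)\,dP$. In the second case $P_jf_j=1$, so in both cases $R_j(P_j)>\alpha-\tau$. By Lemma~\ref{lem:slack}, $j$ is unsafe under $Q_j=P_j^+$.

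Let $F_j=\prod_i(1+h_j(Z_i))$ and $s=10\ell$. For $|x|\le2\eta/\ell$, Taylor's theorem gives $(1+x)^{-s}\le1-sx+2s^2x^2$. Thus $\E_PF_j^{-s}\le e^{400\eta\ell}$, and
\[
\P_P(F_j<1/2)\le2^{-s}e^{0.4\ell}\le(N+1)^{-6}.
\]
The event $\Omega=\{\min_jF_j\ge1/2\}$ has probability at least $1-N(N+1)^{-6}\ge63/64$. On $\Omega$, we have $P^n\le2P_j^n\le3Q_j^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ltt}]
Let $n$ be as in Lemma~\ref{lem:nulls}. Any valid p-values satisfy $\P_P(p_j\le u,\ \Omega)\le3u$. Draw the data from $P$, and toss an independent coin with heads probability $1/3$. Let $\tilde p=p$ if $\Omega$ occurs and the coin lands heads, and let $\tilde p=(1,\dots,1)$ otherwise. Then $\P(\tilde p_j\le u)\le u$ for all $j$ and $u$, so $\tilde p$ is a legitimate vector of p-values under the global null. The algorithm makes a rejection on $\tilde p$ with probability at most $\delta$. Hence it makes a rejection on $p$ with probability at most $3\delta+1/64<0.9$. This proves the lower bound. If an additional independent sample is used, the same bound holds conditionally on it.

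For the upper bounds, let $\widehat V_j$ be the unbiased sample variance of $L_j$, and for $n\ge2$ put
\[
U_j(u)=\Rhat_j+\sqrt{\frac{2\widehat V_j\log(2/u)}n}+\frac{7\log(2/u)}{3(n-1)} .
\]
By~\cite[Theorem 4]{maurer}, $\P_Q(R_j(Q)>U_j(u))\le u$ for every $Q$. So $p_j=\inf\{u\in(0,1):U_j(u)\le\alpha\}$, with $\inf\emptyset=1$, is a valid p-value. Let $j$ attain $\Sn(P)$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ both $\Rhat_j\le R_j(P)+\sigma_j\sqrt{20/n}$ and $\widehat V_j\le20\sigma_j^2$. On this event $p_j\le u$, provided $n\ge C\,\Sn(P)\log(2/u)$. Take $u=\delta$ for a fixed sequence test starting at $j$, and $u=\delta/N$ for Bonferroni.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
With $n=n^*(P)$, \eqref{eq:inJ} shows that some $\Delta_j\ge\tau$. Hence $\Sn(P)\le2/\tau^2$, and Theorem~\ref{thm:ltt} gives the first claim. For the second,
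\[
\En(\mu;P)^2\ge\sum_j\mu_j^2\big(K_{jj}^2+\Delta_j^{-2}\big)\ge\Sn(P)^2/N .
\]
For the third, let $n$ be as in Lemma~\ref{lem:nulls}. Validity at $Q_j$ gives $\P_P(A=j,\ \Omega)\le3\delta$ for each $j\ge1$. So $\P_P(A\ne0)\le3N\delta+1/64<0.9$.
\end{proof}

\subsection{Procedures that do not know the distribution}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Each of the two stages returns an unsafe candidate with probability at most $\delta/2$; for the second, condition on the first $\lfloor n/2\rfloor$ points. This proves validity. The first bound follows from Theorem~\ref{thm:ltt} at level $\delta/2$.

Now let $P$ be $\gamma$-homogeneous, with $\gamma\le1/2$. The estimate $d$ has mean $\bar\Delta$ and variance $N^{-2}\sum_{j,k}\Sigma_{jk}/\lfloor n/2\rfloor\le3\bar\Sigma/n$. If $n\ge60\bar\Sigma/(\gamma\bar\Delta)^2$, then $|d-\bar\Delta|\le\gamma\bar\Delta$ with probability at least $0.95$. On this event $b\le2/\bar\Delta$, and the bracket in Proposition~\ref{prop:ttd} is at most
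\[
8\gamma^2+\frac{4\bar\Sigma}{m\bar\Delta^2}.
\]
Choose $\gamma$ small and then $C$ large, both depending only on $\delta$. For $n\ge C(\bar\Sigma/\bar\Delta^2+1/\bar\Delta)$, the batch size condition holds and the second stage abstains with conditional probability at most $0.05$.

If the losses are exchangeable, the margins are equal, and uniform weights minimize the energy by convexity and symmetry. Then $\En(P)^2=\bar\Sigma^2/\bar\Delta^4+1/\bar\Delta^2$, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem:small}
If $Y$ is a sum of independent centered variables with values in $[-1,1]$, and $v=\Var Y$, then $\P(Y>\sqrt v/10-20)\ge0.4$.
\end{lemma}
\begin{proof}
If $v<100$, Chebyshev's inequality gives $\P(Y\le-19)\le100/361$. If $v\ge100$, the Berry--Esseen theorem with the constant of~\cite{shevtsova} shows that the distribution function of $Y/\sqrt v$ is within $0.56/\sqrt v\le0.056$ of the standard normal one. The normal tail at $0.1$ exceeds $0.46$.
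\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The upper bound combines Theorems~\ref{thm:main} and~\ref{thm:ltt}. For the lower bound, fix $A$ and $P$, and write $\En=\En(P)$ and $\Sn=\Sn(P)$. We show $\CR(A)\ge c\,\Sn/(\ell\En)$ by constructing a random distribution that often has energy $O(\En)$, but whose safe candidates cannot be located.

Let $D$ be a large constant depending only on $\zeta$, and set
\[
n=\lfloor\Sn/(2D^2\ell)\rfloor,\qquad m=\lceil Dn\ell\rceil .
\]
If $n<D\En$, then $\Sn/(\ell\En)\le4D^3$, and the claim follows from $\CR(A)\ge1$. So assume $n\ge D\En$. Then $\max\{2n,400\En\}\le m\le\Sn/D$. Let $\Phat$ be the empirical distribution of $m$ independent draws $\tilde Z_1,\dots,\tilde Z_m$ from $P$.

\medskip\noindent\textbf{Step 1: $\Phat$ often has small energy.}
Let $\mu$ attain $\En$. For $j\in J$, put $d_j=\Delta_j/2+\sigma_j/(10\sqrt m)$, and let
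\[
\hat J=\{j\in J:\alpha-R_j(\Phat)\ge d_j\}.
\]
Lemma~\ref{lem:small}, applied to $-\sum_i\bar L_j(\tilde Z_i)$, gives $\P(j\in\hat J)\ge0.4$ whenever $\Delta_j\ge40/m$. The other candidates have total weight at most $(40\En/m)^2\le0.01$. So $\E\,\mu(\hat J)\ge0.396$, and $\mu(\hat J)\ge0.02$ with probability at least $0.376$.

Let $\chi=(\sqrt{\mu_j}\,\bar L_j/d_j)_{j\in J}$. Then $|\chi|^2\le\sum_j\mu_j/d_j^2\le4\En^2$, $P|\chi|^2\le100m$, and $\|P[\chi\chi^\top]\|_F\le4\En$. Therefore
\[
\E\,\big\|\Phat[\chi\chi^\top]\big\|_F^2\le16\En^2+m^{-1}P|\chi|^4\le416\En^2 .
\]
The covariance of $\chi$ under $\Phat$ is at most $\Phat[\chi\chi^\top]$ in the semidefinite order. So its Frobenius norm is $O(\En)$ with probability at least $0.99$. When both events occur, the weights $\mu(\cdot\mid\hat J)\le50\mu$ have energy $O(\En)$ under $\Phat$. By Theorem~\ref{thm:main}, there is a constant $C_1$ with
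\begin{equation}\label{eq:easy}
\P\big(n^*(\Phat)\le C_1\En\big)\ge0.36 .
\end{equation}

\medskip\noindent\textbf{Step 2: the safe candidates cannot be located.}
Suppose $\CR(A)\le n/(C_1\En)$. Run $A_n$ on an i.i.d.\ sample from $\Phat$, obtained by drawing $n$ uniform indices from $\{1,\dots,m\}$. By~\eqref{eq:easy}, it returns a candidate with probability at least $0.36\cdot0.9=0.324$.

Let $I$ be the set of indices drawn. Since $|I|\le n$, Bernstein's inequality and a union bound show that, with probability at least $0.99$,
\begin{equation}\label{eq:seen}
\sum_{i\in I}\bar L_j(\tilde Z_i)\ge-4\sigma_j\sqrt{n\ell}-8\ell\qquad\text{for all }j .
\end{equation}
Condition on the indices, the points $(\tilde Z_i)_{i\in I}$, and the randomness of $A_n$. Suppose that~\eqref{eq:seen} holds and $A_n=j\ne0$. There are at least $m/2$ other points, and they are still i.i.d.\ from $P$. By Lemma~\ref{lem:small}, with conditional probability at least $0.4$,
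\[
\sum_{i\notin I}\bar L_j(\tilde Z_i)>\sigma_j\sqrt m/20-20 .
\]
Every candidate satisfies $\Delta_j\le\sigma_j\sqrt{2/\Sn}+2/\Sn$: this is trivial for $j\notin J$, and otherwise follows from $\Sn\le K_{jj}+1/\Delta_j$. Combining these bounds with $n\ell\le m/D$ and $m\le\Sn/D$,
\begin{align*}
m\big(R_j(\Phat)-\alpha+\tau\big)&=\sum_{i=1}^m\bar L_j(\tilde Z_i)-m\Delta_j+m\tau\\
&>\sigma_j\sqrt m\Big(\frac1{20}-\frac{4+\sqrt2}{\sqrt D}\Big)+\frac{D\zeta\ell}{100}-8\ell-22\ \ge\ 0
\end{align*}
for large $D$. Hence
\[
\P\big(A_n\ne0,\ R_{A_n}(\Phat)>\alpha-\tau\big)\ge0.4\,(0.324-0.01)>0.12 .
\]
This contradicts Lemma~\ref{lem:slack}, averaged over $\Phat$. Therefore $\CR(A)>n/(C_1\En)\ge\Sn/(4C_1D^2\ell\En)$. Taking the supremum over $P$ completes the proof.
\end{proof}

\subsection{The examples}

\begin{proof}[Proof of Proposition~\ref{prop:correlated}]
(a) For every $\mu$,
\[
\En(\mu;P)^2\ge\rho^2\Big(\sum_j\mu_jK_{jj}\Big)^2+\Big(\sum_j\frac{\mu_j}{\Delta_j}\Big)^2\ge\frac{\rho^2}2\Big(\sum_j\mu_j\big(K_{jj}+\Delta_j^{-1}\big)\Big)^2\ge\frac{\rho^2}2\,\Sn(P)^2,
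\]
where we used that the correlation bound $\rho$ is at most one.

(b) For $j\in J$, the difference $L_j-L_1$ lies in $[0,1]$ and has mean at most $\Delta_1$, so its variance is at most $\Delta_1$. Also $\Delta_j\le\Delta_1$. If $\sigma_1^2\le16\Delta_1$, then $\Sn(P)\le17/\Delta_1\le17\En(P)$. Otherwise, for all $j,k\in J$,
\[
\Sigma_{jk}\ge\sigma_1^2-2\sigma_1\sqrt{\Delta_1}-\Delta_1\ge\tfrac7{16}\sigma_1^2 .
\]
Then $K_{jk}\ge\frac7{16}K_{11}$, and so $\En(P)\ge\frac7{16}\Sn(P)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
Under $P$, every margin is $\Delta$ and $\Sigma_{\lambda\lambda'}=a^2\langle\lambda,\lambda'\rangle/k$. For independent $\lambda,\lambda'\sim\mu$, we have $\E\langle\lambda,\lambda'\rangle^2=\|\E\lambda\lambda^\top\|_F^2\ge k$. Thus $\En(P)\ge a^2/(\Delta^2\sqrt k)$. Since $\ell\le2k$, it suffices to show $n^*(P)\le C/(k\Delta^2)$.

Let $s$ be the smallest odd integer above $C_2/(k\Delta)^2$, and let $n=2ks$. Abstain if $z_*$ is observed or if the number of points in some cell lies outside $[s,4s]$. Otherwise let $\hat\lambda_x$ be the majority of the first $s$ labels in cell $x$. As $\Delta\to0$, both $s$ and $n\Delta$ tend to infinity. So for small $\Delta$ the procedure succeeds at $P$. Moreover, it abstains with probability at least $1-\delta$ under every $Q$ that gives mass above $\Delta/2$ to $z_*$ or mass above $3/k$ to some cell.

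For any other $Q$, let $q_x\le3/k$ be the mass of cell $x$ and $\theta_x$ its mean label. Then
\[
R_{\hat\lambda}(Q)\le\alpha-\Delta/2-aT,\qquad T=\sum_xq_x\theta_x\hat\lambda_x .
\]
Condition on cell memberships for which the procedure does not abstain. The $\hat\lambda_x$ are then independent, with means $u(\theta_x)$, where $u(\theta)$ is the expected majority of $s$ independent signs of mean $\theta$. The function $u$ is odd, and
\[
u'(\theta)=s\binom{s-1}{(s-1)/2}2^{1-s}(1-\theta^2)^{(s-1)/2}.
\]
Hence $|u(\theta)|\ge c\min\{1,\sqrt s|\theta|\}$. Hoeffding's inequality gives $1-|u(\theta)|\le2e^{-s\theta^2/2}$. Together these imply $\theta^2(1-u(\theta)^2)\le C\,\theta u(\theta)/\sqrt s$. It follows that $\E T\ge0$ and $\Var T\le C\,\E T/(k\sqrt s)$. With $t=\Delta/(2a)$, Chebyshev's inequality gives
\[
\P\big(R_{\hat\lambda}(Q)>\alpha\big)\le\P(T<-t)\le\frac{\Var T}{(\E T+t)^2}\le\frac{C}{4tk\sqrt s}.
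\]
This is at most $\delta$ when $C_2$ is large, so the procedure is valid.
\end{proof}

\end{document}
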